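# Continuum-Armed Bandits Beyond the Cube: A Threshold for the Third Besov Index

Claude

*Autonomous unpublished manuscript*

## Abstract

On the unit cube, bandit optimization over a Besov space $B^\sigma_{p,q}$ is as hard as over the smallest Hölder space containing it, and the index $q$ plays no role (Singh, 2021). We ask whether this is a property of Besov smoothness or of the cube. A Besov seminorm defined by first differences makes sense on any metric measure space or multilayer graph, and its unit ball has a smallest enclosing Lipschitz class. We show that the two classes have the same minimax rates, up to logarithms, on every finite-dimensional space **if and only if $q\le 2p$**. For $p=q$, the equivalence holds with absolute constants and no dimension assumption. For $q>2p$, the Besov ball can be polynomially easier. The results cover simple regret without noise, and both simple and cumulative regret with noise.

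## 1 Introduction

In continuum-armed bandits, a learner maximizes an unknown function from a limited number of evaluations. Smoothness makes this possible, and it is usually assumed in one of two forms. A Hölder condition bounds each increment of the function separately. A Sobolev or Besov condition gives all increments a shared budget.

A shared budget is a real advantage in regression. Singh (2021) found that it is no advantage for optimization on $[0,1]^d$: the minimax rates over $B^\sigma_{p,q}$ are those of the Hölder space of order $\sigma-d/p$, whatever $q$ is. The proof hides the maximum in one of many disjoint translates of a wavelet, so it depends on the symmetry of the domain. Arm sets such as similarity graphs, fractals and irregular regions have no such symmetry.

This paper asks whether the conclusion survives without it. In general, the Hölder embedding records only how far an admissible function can separate *two* arms. A lower bound needs admissible functions that each single out one region among *many*. Passing from the first to the second is not automatic, and we show that whether it is always possible depends on $q$, with a threshold at $q=2p$.

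**Organization.** Section 2 defines the function classes and regrets, and Section 3 discusses earlier work. Sections 4 and 5 treat exact and noisy evaluations. Section 6 lists what remains open.

## 2 Notation, Problem Setup, and Technical Background

**Notation.** Throughout, $p\in[1,\infty)$ and $q\in[1,\infty]$. We write $\nabla f(x,y)=|f(x)-f(y)|$ and $a_+=\max(a,0)$. The symbols $\lesssim$ and $\asymp$ hide factors that may depend on the space, on $p,q$ and on the noise level. *Absolute* constants depend on nothing.

### 2.1 Besov Balls and Their Hölder Hulls

**Definition 1 (Besov Seminorm and Ball).** A *layered space* is a compact metrizable space $\mathcal X$ with a countable family of Borel measures $w_j$ on $\mathcal X\times\mathcal X$, called layers. Set
$$\|f\|=\Big\|\big(\|\nabla f\|_{L^p(w_j)}\big)_j\Big\|_{\ell^q},\qquad \mathcal B=\{f\in C(\mathcal X):\|f\|\le1\}.$$

Symmetrizing the layers does not change $\|f\|$, so we take them to be symmetric. A finite layered space is a multilayer weighted graph. On a compact metric space with a finite measure $\mu$ of full support, the layers
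$$w_j(dx,dy)=2^{j\sigma p}\,\frac{1\{y\in B(x,2^{-j})\}}{\mu(B(x,2^{-j}))}\,\mu(dx)\mu(dy),\qquad j\ge0,\tag{1}$$
give the usual $B^\sigma_{p,q}$ seminorm (Gogatishvili et al., 2010). Here $B(x,r)$ is a closed ball. On the cube this is the classical space for $\sigma<1$. On fractals it can also be nontrivial for $\sigma>1$.

**Definition 2 (Hölder Hull and Dimension).** Let
$$\rho(x,y)=\sup_{f\in\mathcal B}\nabla f(x,y),\qquad \mathcal H=\{f:\nabla f\le\rho\}.$$
For $n\ge1$, let $e_n$ be the largest $\varepsilon$ such that some $n+1$ points are pairwise at $\rho$-distance at least $\varepsilon$, with $e_n=0$ if $|\mathcal X|\le n$. The space has *dimension* $D\in(0,\infty)$ if $e_n\asymp n^{-1/D}$.

Thus $\mathcal H$ is the smallest Lipschitz class containing $\mathcal B$. We always assume that $\rho$ is finite and continuous, which replaces the condition $\sigma>d/p$. On the cube with $d/p<\sigma<1$, we have $\rho(x,y)\asymp|x-y|^{\sigma-d/p}$ and $D=d/(\sigma-d/p)$.

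Distances refer to $\rho$ unless stated otherwise. We use two elementary facts:

- The supremum defining $\rho$ is attained, by Arzelà–Ascoli and Fatou's lemma.
- Greedy farthest-point selection gives an $e_n$-net of at most $n$ points. Hence $\mathcal X$ splits into at most $n$ Borel cells of diameter at most $2e_n$.

### 2.2 Problem Setup

A possibly randomized learner knows the class $\mathcal F$ and the horizon $T$. It chooses $X_1,\dots,X_T$ adaptively and observes $f(X_t)$, either exactly or with IID centered sub-Gaussian noise of variance proxy $\eta^2$. Its simple and cumulative regrets are
$$\mathbb E[\max f-f(X_T)]\qquad\text{and}\qquad\sum_{t\le T}\mathbb E[\max f-f(X_t)].$$
We denote their minimax values by $M_{S,T}(\mathcal F)$ and $M_{C,T}(\mathcal F)$, adding the argument $\eta$ in the noisy case. Stopping a procedure at a uniformly random time and repeating its last query shows that
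$$M_{S,T}\le M_{C,T}/T.\tag{2}$$

Lower bounds will come from *$(m,h)$-families*. These are sets of $m$ nonnegative functions, each with maximum $h$, whose supports $\{f>0\}$ are disjoint. Upper bounds will come from *$r$-sufficient sets* for $\mathcal F$. These are finite sets $Y$ with $\max f\le\max_Yf+r$ for all $f\in\mathcal F$.

For $\mathcal H$, an $e_n$-net is $e_n$-sufficient. If $e_n>0$, the tents $(e_n/2-\rho(x,\cdot))_+$ at $n+1$ separated points form an $(n+1,e_n/2)$-family in $\mathcal H$.

## 3 Related Work

The closest work is Singh (2021), which treats all orders of smoothness on the cube. We treat first-difference smoothness on arbitrary spaces. That paper states its noisy rates with an extra power of $\log T$. For Hölder exponents at most one, the bound (7) below has no such factor, and our upper bounds carry none.

Lipschitz bandits on general metric spaces are well understood (Kleinberg et al., 2008; Bubeck et al., 2011). Upper bounds for $\mathcal H$ apply to $\mathcal B$. Lower bounds do not, because tents can have very large Besov seminorm.

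Away from the cube, the results we know for integrated smoothness are Hilbertian. Valko et al. (2014) and Kocák et al. (2020) study graph Laplacians, the case $p=q=2$, through an effective dimension. Ma and Scarlett (2026) prove that information-gain bounds are tight up to logarithms for general kernels. These spectral methods do not apply to other $(p,q)$.

Foster's (1949) theorem says that the products of conductance and effective resistance over the edges of a connected $n$-vertex network sum to $n-1$. It implies the graph case of our Lemma 6 for $p=2$. Kalman and Krauthgamer (2021) extend Foster's upper bound to energy exponents at most $2$. Lemma 6 is a packing version for every exponent.

The proof of Lemma 6 adapts region growing (Leighton and Rao, 1999; Seymour, 1995), with a size-dependent growth rate as in Komlós and Szemerédi (1996). Lemma 7 uses the halving and logarithmic-potential arguments familiar from online learning.

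**Our main contributions** are:

1. For $p=q$, we determine minimax regret on every layered space, with constants independent of the space and of $p$.
2. For $q\le2p$, we prove that $\mathcal B$ and $\mathcal H$ have the same rates, up to logarithms, in every finite dimension.
3. For every $q>2p$, we construct a metric measure space on which their exponents differ.

## 4 Noiseless Case

**Theorem 3 (Minimax Rates, Noiseless Case).**

(a) *If $p=q$, then for every layered space and every $T\ge2$,*
$$c\,e_{3T}\le M_{S,T}(\mathcal B)\le M_{S,T}(\mathcal H)\le e_{T-1},$$
*where $c>0$ is absolute.*

(b) *If $q\le2p$, then on every layered space of dimension $D$,*
$$T^{-1/D}(\log T)^{-2D-3}\lesssim M_{S,T}(\mathcal B)\le M_{S,T}(\mathcal H)\asymp T^{-1/D}.$$

(c) *If $q>2p$ and $0<D<q(q-2p)/p$, there are a layered space of dimension $D$ and a number $D'\in(0,D)$ such that*
$$M_{S,T}(\mathcal B)\lesssim T^{-1/D'},\qquad M_{S,T}(\mathcal H)\asymp T^{-1/D}.$$
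*For any $\sigma>1$, the space can be taken of the form (1).*

**Remark 4.** The threshold comes from a count. Suppose that isolating an arm requires cutting $R$ unit edges in one layer, at cost $R^{1/p}$. A function may instead raise the arm together with its $R$ neighbours. If degrees are comparable, this cuts about $R^2$ edges, at a cost as low as $R^{2/q}$. The second option can be cheaper exactly when $q>2p$.

**Remark 5.** The proof of (a) uses only two-point extremal functions and inequality (3) below. That inequality is a case of the generalized $p$-contraction property of Kajino and Shimizu (2024). So (a) also holds for their $p$-resistance forms, whenever the space is compact in $\rho$.

We first construct the hard families, then the counterexample, and then prove the theorem.

**Lemma 6 (Construction for $p=q$).** *Let $p=q$, and suppose $n\ge2$ points are pairwise at distance at least $\varepsilon>0$. Then $\mathcal B$ contains an $(m,c\varepsilon)$-family with $m>2n/3$, where $c>0$ is absolute.*

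*Proof.* Rescale the layers so that $\varepsilon=1$. For a tuple $U=(u_1,\dots,u_s)$ of continuous functions, let $\mathcal E(U)=\sum_i\|u_i\|^p$. This is the integral of $|U(x)-U(y)|_p^p$ against $\sum_jw_j$. Hence
$$\mathcal E(\Phi\circ U)\le \mathrm{Lip}(\Phi)^p\,\mathcal E(U)\tag{3}$$
for Lipschitz maps $\Phi$ between finite-dimensional $\ell^p$ spaces. Say that $U$ *separates* $S$ if $|U(x)-U(y)|_p\ge1$ for all distinct $x,y\in S$. Put
$$L=\lceil16^p\rceil,\qquad G=16(200e)^pL^2,\qquad y(k)=k^{-1/(4p)},\qquad g(k)=Ge^{-py(k)}.$$
The function $g$ is increasing, with values in $[Ge^{-p},G]$.

We claim that every set $S$ of $n$ points at pairwise distance at least $1$ is separated by some $U$ with $\mathcal E(U)\le ng(n)$. We argue by induction on $n$. If $n\le L$, one function from $\mathcal B$ for each pair suffices.

Let $n>L$. Separate $L$ of the points by a tuple $U_0$ with $\mathcal E(U_0)\le L^2$. The open balls of radius $1/2$ around their images are disjoint. So for one of these points $x$, the function $\varphi=|U_0(\cdot)-U_0(x)|_p$ is below $1/2$ at no more than $n/L$ points of $S$. By (3), $\|\varphi\|^p\le L^2$.

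Starting from $r_0=0$, define
$$k_i=\#\{z\in S:\varphi(z)\le r_i\},\qquad y_i=y(k_i),\qquad r_{i+1}=r_i+y_i^2/200.$$
Stop at the first $i$ with $k_{i+1}\le k_ie^{py_i/8}$, which exists because $S$ is finite. At each earlier index,
$$y_{i+1}\le y_ie^{-y_i/32}\le y_i-y_i^2/64.$$
The earlier values $y_i^2$ therefore sum to at most $64$, and at the stopping index $r_{i+1}\le65/200<1/2$.

Write $k=k_i$, $k'=k_{i+1}$ and $y=y_i$. Then $k'\le n/L$, so $y(n)\le y(k')/2$. The stopping rule gives $y(k')\ge y/2$. Consequently
$$k'g(k')\le ke^{py/8}\,g(n)e^{-py/4}\le kg(n)(1-y/16).$$

Apply the induction hypothesis to $S\cap\{\varphi\le r_{i+1}\}$ and to $S\cap\{\varphi>r_i\}$. Concatenate the two tuples and append the function $200\varphi/y^2$. This last function separates every pair contained in neither set. Its energy is at most
$$200^pL^2k^{1/2}\le Ge^{-p}k^{3/4}/16\le kg(n)y/16.$$
The total energy is thus at most $kg(n)+(n-k)g(n-k)\le ng(n)$, proving the claim.

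Since $G\le K^p$ for an absolute $K$, we have a separating $U$ with $\mathcal E(U)\le K^pn$. The functions $f_x=(1/2-|U(\cdot)-U(x)|_p)_+$, for $x\in S$, have disjoint supports. Together they form a $2$-Lipschitz function of $U$, because at most two of them change between any two points. By (3), $\sum_x\|f_x\|^p\le(2K)^pn$. More than $2n/3$ of them therefore satisfy $\|f_x\|\le6K$. Divide these by $6K$. ∎

**Lemma 7 (Construction for $q\le2p$).** *Let $q\le2p$, $n\ge2$ and $\ell=\lfloor\log_2n\rfloor+1$. Suppose a set $S$ of $n$ points has pairwise distances at least $\varepsilon>0$. Suppose also that $\mathcal X$ splits into at most $Mn$ Borel cells of diameter at most $\varepsilon/(24\ell^2)$. Then $\mathcal B$ contains an $(m,h)$-family with*
$$m>2n/3,\qquad h=\frac{c_{p,q}\,\varepsilon}{M\ell^2\ln(3Mn)},$$
*where $c_{p,q}>0$ depends only on $p$ and $q$.*

*Proof.* Rescale so that $\varepsilon=1$, and put $\Lambda=2\ell^2$ and $\delta=1/(12\Lambda)$. Cells have diameter at most $\delta\le1/24$, and $M\ge1$.

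*Step 1: ordering the points.* We find an enumeration $x_1,\dots,x_n$ of $S$ and continuous functions $v_i$ with
$$\|v_i\|\le\Lambda,\qquad v_i(x_i)=1,\qquad v_i(x_{i'})=0\quad(i'>i).$$
It suffices to find a suitable first point in each nonempty $S'\subseteq S$.

Let $\gamma=1/(2\ell)$. Start with the pseudometric $\tau=0$, any $x\in S'$, and $r=1/2$. While some $x'\in S'\setminus\{x\}$ has $\tau(x,x')<\gamma$, do the following.

- Choose $u\in\mathcal B$ with $\nabla u(x,x')\ge1$. Replace $\tau$ by $\max(\tau,\nabla u)$ and $r$ by $r-\gamma$.
- The new closed $\tau$-balls of radius $r$ around $x$ and $x'$ are disjoint and lie in the old ball around $x$. Rename as $x$ the centre of the one containing fewer points of $S'$.

After $\ell-1$ rounds, the ball would have radius $\gamma$ and contain fewer than two points of $S'$. So the loop ends within $\ell-1$ rounds. Then $v=(1-\tau(x,\cdot)/\gamma)_+$ equals $1$ at $x$, vanishes on $S'\setminus\{x\}$, and has $\|v\|\le\ell/\gamma=\Lambda$.

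*Step 2: local bumps.* Let $U_i=\{\rho(x_i,\cdot)<2\delta\}$. Let $V_i$ be the union of the cells meeting $\{\rho(x_i,\cdot)\le1/4\}$, and let $m_i$ be their number. The $V_i$ are disjoint, so $\sum_im_i\le Mn$.

Each cell $C\subseteq V_i$ with $C\not\subseteq U_i$ contains a point at distance at least $2\delta$ from $x_i$. So some $u_C\in\mathcal B$ has $u_C(x_i)=\delta$ and $u_C\le0$ on $C$. Taking the minimum over these cells, put
$$b_i=\big(\min(\delta,\min_Cu_C)\big)_+,\qquad f_i=b_i1_{V_i}.$$
Then $\|b_i\|\le m_i$, and $b_i$ vanishes on $V_i\setminus U_i$. Hence $f_i$ is continuous, is supported in $U_i$, and has maximum $\delta$.

For a Borel set $E$ of pairs, define
$$\langle E\rangle=(4\Lambda)^{-1}\big\|(w_j(E)^{1/p})_j\big\|_{\ell^q}.$$
We have $\nabla f_i\le\nabla b_i$ except on pairs joining $U_i$ to $V_i^c$, where $\nabla f_i\le\delta$. Since $2\delta\cdot4\Lambda\le1$,
$$\|f_i\|\le m_i+\langle U_i\times V_i^c\rangle.\tag{4}$$

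*Step 3: three cheap sets of pairs.* Let $A_i$ be the collection of cells outside $V_i$ on which $v_i\ge1/2$ somewhere. Let $G_i=\bigcup_{C\in A_i}U_i\times C$.

Because $v_i$ is $\Lambda$-Lipschitz, it is at least $5/6$ on $U_i$, at least $5/12$ on the cells of $A_i$, and at most $1/6$ on $U_{i'}$ for $i'>i$. Also, $\nabla v_i\ge1/4$ on $E$ implies $\langle E\rangle\le1$. This gives the first two of the bounds
$$\big\langle (U_i\times V_i^c)\setminus G_i\big\rangle\le1,\qquad \Big\langle\bigcup_{i'>i}\bigcup_{C\in A_i}U_{i'}\times C\Big\rangle\le1,\qquad \langle U_i\times C\rangle\le1\quad(C\in A_i).\tag{5}$$
For the third, take $u\in\mathcal B$ separating $x_i$ from a point of $C$ by more than $1/4$. Then $\nabla u\ge1/4-3\delta\ge1/8$ on $U_i\times C$, and $8\le4\Lambda$.

It remains to bound $\langle G_i\rangle$ on average.

*Step 4: the case $q\le p$.* Let $\alpha=q/p\le1$, and set
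$$a_{iCj}=(4\Lambda)^{-p}w_j(U_i\times C)1\{C\in A_i\},\qquad W_{iCj}=\sum_{i'>i}a_{i'Cj}.$$
By (5), $\sum_j(\sum_{C\in A_i}W_{iCj})^\alpha\le1$. Applying (5) at the first $i$ with $C\in A_i$, if there is one, also gives $\sum_j(\sum_ia_{iCj})^\alpha\le2$ for every cell $C$.

Call $(i,C,j)$ a *record* if $a_{iCj}>W_{iCj}$. At a record, dropping subscripts,
$$(1-2^{-\alpha})a^\alpha\le(a+W)^\alpha-W^\alpha.$$
The right side is nonnegative for every $i$ and telescopes in $i$. Now bound each non-record by $W_{iCj}$, and split off the records by subadditivity of $t\mapsto t^\alpha$. This yields
$$\sum_i\langle G_i\rangle^q\le n+\sum_{\text{records}}a_{iCj}^\alpha\le n+\frac{2Mn}{1-2^{-\alpha}}.$$

*Step 5: the case $p<q\le2p$.* Here $\langle\cdot\rangle^p$ is subadditive, and $\langle\cdot\rangle^q$ is superadditive on disjoint sets. Since $q\le2p$, the set function $\langle\cdot\rangle^{2p}$ is also superadditive. Set
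$$a_{iC}=\langle U_i\times C\rangle^p1\{C\in A_i\},\qquad W_{iC}=\frac1{Mn}+\sum_{i'>i}a_{i'C}^2.$$
Then (5) gives $a_{iC}\le1$ and $\sum_{C\in A_i}W_{iC}\le2$. As in Step 4, it also gives $\sum_ia_{iC}^2\le2$.

Let $g_{iC}=\ln(1+a_{iC}^2/W_{iC})$. Telescoping shows that $\sum_ig_{iC}\le\ln(1+2Mn)$. Moreover,
$$a_{iC}\le W_{iC}/2+2g_{iC}.$$
Indeed, if $a^2\le W$, then $a\le W/2+a^2/(2W)\le W/2+g$. Otherwise $g\ge\ln2$, while $a\le1$. Summing over $i$ and $C\in A_i$,
$$\sum_i\langle G_i\rangle^p\le\sum_i\sum_{C\in A_i}a_{iC}\le n+2Mn\ln(1+2Mn).$$

In both cases, (4), (5) and Jensen's inequality show that the average of the $\|f_i\|$ is at most $K=C_{p,q}M\ln(3Mn)$. More than $2n/3$ of the $f_i$ have seminorm at most $3K$. Divide these by $3K$. ∎

**Lemma 8 (Counterexample for $q>2p$).** *Let $q>2p$ and $0<D<q(q-2p)/p$. There are a countable layered space of dimension $D$ and a number $D'\in(0,D)$ such that, for every $n$, the ball $\mathcal B$ has an $O(n^{-1/D'})$-sufficient set of at most $n$ points.*

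*Proof.* The hypothesis lets us choose $\beta\in(0,1)$ with
$$(1+\beta)/q<\beta/p,\qquad \beta(1+D/q)<1.\tag{6}$$
At stage $t\ge1$, put $Q=2^t$ and $R=\lceil Q^\beta\rceil$. Let $P_t$ consist of the $RQ$ points in $R$ fixed columns of the plane $\mathbb F_Q^2$. Let $L_t$ consist of the $Q^2$ non-vertical lines. Each line contains $R$ points of $P_t$, each point lies on $Q$ lines, and two lines share at most one point.

Both points and lines are arms. Let $\mathcal X$ be the one-point compactification of $\bigsqcup_t(P_t\sqcup L_t)$, with added point $o$. Set
$$\varepsilon_t=Q^{-2/D},\qquad h_t=\varepsilon_tR^{1/q},\qquad a_t=\varepsilon_t(RQ)^{1/q}R^{-1/p}.$$
Give each $y\in P_t$ and each $\lambda\in L_t$ its own layer. Their contributions to the $\ell^q$ norm are, respectively,
$$\frac{|f(y)-f(o)|}{h_t}\qquad\text{and}\qquad\frac1{a_t}\Big(\frac1R\sum_{y\in\lambda\cap P_t}|f(\lambda)-f(y)|^p\Big)^{1/p}.$$
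By (6), we have $a_t\le\varepsilon_t$, and both $a_t$ and $h_t$ are comparable to negative powers of $Q$. Also by (6), there is $D'<D$ with
$$|P_t|\lesssim h_t^{-D'},\qquad |L_t|\lesssim a_t^{-D'}.$$

Consider the indicator of a line together with its $R$ points. It contributes $1/h_t$ to $R$ point layers, $R^{-1/p}/a_t$ to fewer than $RQ$ line layers, and nothing elsewhere. Its seminorm is therefore at most $2/\varepsilon_t$. So the $Q^2$ lines are pairwise at distance at least $\varepsilon_t/2$, and $e_n\gtrsim n^{-1/D}$.

For $f\in\mathcal B$, let $\bar f(\lambda)$ be the mean of $f$ over the $R$ points of $\lambda$. Jensen's inequality gives
$$|f(y)-f(o)|\le h_t,\qquad|f(\lambda)-\bar f(\lambda)|\le a_t,\qquad|\bar f(\lambda)-f(o)|\le h_tR^{-1/q}=\varepsilon_t.$$
Thus $\rho$ is finite and continuous. For $r\le1$, only $O(r^{-D})$ arms are farther than $r$ from $o$. So the dimension is $D$.

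Finally, let $Y$ consist of $o$, all $P_t$ with $h_t>r$, and all $L_t$ with $a_t>r$. Then $|Y|\lesssim r^{-D'}$. An omitted point has value at most $f(o)+r$. An omitted line exceeds the best of its points by at most $r$. Hence $Y$ is $2r$-sufficient. ∎

**Lemma 9 (Metric Realization).** *Let $\mathcal X$ be the space of Lemma 8, and let $\sigma>1$. There are a compact metric measure space $Z$ with layers (1) and a continuous surjection $\pi:Z\to\mathcal X$ with the following properties. Every continuous function of finite seminorm on $Z$ has the form $f\circ\pi$, and $\|f\circ\pi\|\asymp\|f\|$ uniformly over $f\in C(\mathcal X)$.*

*Proof.* Number the layers of $\mathcal X$ by $k\ge1$. Each is a star, with centre $c_k$, leaf set $Y_k$ and contribution $E_k(f)^{1/p}$, where
$$E_k(f)=\omega_k\sum_{y\in Y_k}|f(c_k)-f(y)|^p.$$
If layer $k$ belongs to stage $t$, attach a new arc of length $l_k=2^{-t}$ to each vertex of its star. Call the free ends of these arcs *site* $k$. Let $Z$ be the resulting set, and let $\pi$ collapse each arc to its vertex.

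Give $Z$ the shortest-path metric in which any two points of site $k$ are also joined by a jump of length $r_k=2^{-j_k}<l_k$, with $j_1<j_2<\cdots$. Stage $t$ lies within $6\cdot2^{-t}$ of $o$, so $Z$ is compact and $\pi$ is continuous. Distances in the rest of this proof refer to this metric.

In site $k$, put mass $\mu_k=\omega_kr_k^{\sigma p}$ on each leaf's end and mass $|Y_k|\mu_k$ on the centre's end. Choose the $r_k$ so small that $\sum_k(|Y_k|\mu_k)^{1/p}l_k^{-\sigma}\le1$.

Add a measure $\nu$ with positive continuous density on the interior of each arc. Let $s(z)>0$ be the distance from such an interior point $z$ to the other fibres of $\pi$. Take $\nu$ so small that each arc of layer $k$ has mass at most $\mu_k$ and $\int s^{-(\sigma+1)p}d\nu\le1$.

Suppose a continuous function on $Z$ has finite seminorm. On a compact interval inside an arc, its mollification at scale $r=2^{-j}$ has derivative $O(r^{\sigma-1})$ in $L^p$. Since $\sigma>1$, the function is constant on each arc and factors through $\pi$.

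Now split the $j$th integral $\int(\nabla(f\circ\pi))^pdw_j$ according to the location of the centre $x$ in (1). Write $\operatorname{osc}f=\max f-\min f$.

- If $2^{-j}<r_k$, site $k$ contributes zero.
- If $r_k\le2^{-j}<l_k$, each ball contains the site and lies in its arcs. The site contributes $\asymp2^{(j-j_k)\sigma p}E_k(f)$, since leaf-to-leaf differences are controlled through the centre.
- If $2^{-j}\ge l_k$, the site contributes at most $2|Y_k|\mu_k2^{j\sigma p}(\operatorname{osc}f)^p$.
- The arc interiors contribute at most $2^{j\sigma p}\nu\{s\le2^{-j}\}(\operatorname{osc}f)^p\le2^{-jp}(\operatorname{osc}f)^p$.

The terms with $j=j_k$ give $\|f\circ\pi\|\gtrsim\|f\|$. The terms of the second kind add $O(\|f\|)$ to the seminorm, by Young's convolution inequality. The last two kinds add $O(\operatorname{osc}f)$, and $\operatorname{osc}f\le e_1\|f\|$. ∎

*Proof of Theorem 3.* An $r$-sufficient set of at most $T-1$ points gives $M_{S,T}\le r$: query every point and repeat the best.

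An $(m,h)$-family with $m\ge2T$ gives $M_{S,T}\ge h/2$. To see this, run the learner with all observations equal to zero. Its queries meet at most $T$ supports. For a uniformly random member of the family, with probability at least $1/2$ this run is the true run and has regret $h$.

Nets and tents now give $e_{2T}/4\le M_{S,T}(\mathcal H)\le e_{T-1}$, which proves all claims about $\mathcal H$. Part (a) follows from Lemma 6 with $3T+1$ points.

For (b), apply Lemma 7 with $n=3T$ and $\varepsilon=e_{n-1}$. In dimension $D$ we may take $M\lesssim\ell^{2D}$, so the height is $\gtrsim n^{-1/D}(\log n)^{-2D-3}$.

Part (c) follows from Lemma 8. Lemma 9 transfers both the dimension and the sufficient sets to $Z$, up to constant factors. ∎

## 5 Noisy Case

The same constructions determine the noisy rates. For the upper bounds we use the following guarantee for the MOSS algorithm of Audibert and Bubeck (2009).

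**Lemma 10 (Theorem 9.1 of Lattimore and Szepesvári, 2020, rescaled).** *On $n\le T$ arms with gaps $\Delta_1,\dots,\Delta_n$ and sub-Gaussian noise of variance proxy $\eta^2$, MOSS has expected cumulative regret at most $39\eta\sqrt{nT}+\sum_i\Delta_i$.*

**Theorem 11 (Minimax Rates, Noisy Case).** *Fix $\eta>0$. Let $\bar M_T(\mathcal F)$ denote either $M_{S,T}(\mathcal F,\eta)$ or $M_{C,T}(\mathcal F,\eta)/T$.*

(a) *If $p=q$ and $e_1\le\eta$, then for every $T\ge1$,*
$$c\,\Psi_T\le\bar M_T(\mathcal B)\le\bar M_T(\mathcal H)\le58\,\Psi_T,\qquad\Psi_T=\sup_{n\ge1}\min\big(e_n,\eta\sqrt{n/T}\big),$$
*where $c>0$ is absolute.*

(b) *If $q\le2p$, then on every layered space of dimension $D$,*
$$T^{-1/(D+2)}(\log T)^{-2D-3}\lesssim\bar M_T(\mathcal B)\le\bar M_T(\mathcal H)\asymp T^{-1/(D+2)}.$$

(c) *If $q>2p$, then on the spaces of Theorem 3(c),*
$$\bar M_T(\mathcal B)\lesssim T^{-1/(D'+2)},\qquad\bar M_T(\mathcal H)\asymp T^{-1/(D+2)}.$$

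*Proof.* By (2), it suffices to bound cumulative regret from above and simple regret from below. Running MOSS on an $r$-sufficient set of at most $n\le T$ points gives
$$\bar M_T\le r+39\eta\sqrt{n/T}+ne_1/T.\tag{7}$$

For the lower bound we use the change of measure of Auer et al. (2002). Take an $(m,h)$-family with $m\ge2$, and scale it down to height $h'=\min(h,\frac\eta2\sqrt{m/T})$. Use Gaussian noise of variance $\eta^2$. Let $P_i$ be the law of the run under the $i$th function, and $P_0$ its law under the zero function. Let $S_i$ be the $i$th support and $N_i$ the number of queries in it. Then
$$\mathrm{KL}(P_0\|P_i)\le \frac{h'^2\,\mathbb E_0N_i}{2\eta^2},\qquad\sum_iN_i\le T.$$
By Pinsker's and Jensen's inequalities,
$$\frac1m\sum_iP_i(X_T\in S_i)\le\frac1m+\frac{h'}{2\eta}\sqrt{\frac Tm}\le\frac34.$$
Hence
$$\bar M_T\ge\tfrac14\min\big(h,\tfrac\eta2\sqrt{m/T}\big).\tag{8}$$

For (a), apply (8) to the families of Lemma 6 to obtain the lower bound. For the upper bound, let $n$ be least with $e_n\le\eta\sqrt{n/T}$. Then $n\le T$. If $n=1$, every procedure has regret at most $e_1\le\Psi_T$ per round. Otherwise $\Psi_T\ge\eta\sqrt{(n-1)/T}$, and (7) gives
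$$\bar M_T(\mathcal H)\le41\eta\sqrt{n/T}\le58\Psi_T.$$

For (b) and the claims about $\mathcal H$, take $n=\lceil T^{D/(D+2)}\rceil$. Apply (7) to a net, and apply (8) to the tents and to the family of Lemma 7.

For (c), apply (7) to the sufficient sets of Lemmas 8 and 9, with $n=\lceil T^{D'/(D'+2)}\rceil$. ∎

As an example of (a), take a connected weighted graph with $p=q=1$. By the coarea formula, $\rho(x,y)$ is the reciprocal of the minimum cut between $x$ and $y$. Bandits with bounded graph total variation are therefore as hard as Lipschitz bandits in this ultrametric. For general $p=q$, the metric is the $p$th root of the effective $p$-resistance.

## 6 Conclusion

For $q\le2p$, the equivalence of Besov and Hölder optimization does not depend on the cube: in finite dimension, two-point increments determine the regret up to logarithms. For $q>2p$, it depends on the geometry. A Besov condition can then force most arms to be nearly averages of a few others, which no bound on pairwise increments detects.

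Several questions remain open. For $q\le2p$ with $q\ne p$, we do not know whether the logarithms or the dimension assumption can be removed. Our counterexample takes the form (1) only for $\sigma>1$, so the equivalence may hold for all $q$ in that model when $\sigma<1$. We have not treated higher-order differences, or noiseless cumulative regret beyond the lower bounds implied by (2).
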